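# Sharp Worst-Case Volume Loss of Laplacian-Certified Stability Regions in Inverter-Based Microgrids

Claude

*Autonomous unpublished manuscript*

**Abstract.** A certified stability region lets every inverter of a microgrid choose its droop gains without knowing the gains of the others. This paper determines how much volume such independence costs in the worst case. We consider the linearized, unloaded electromagnetic model with a uniform R/X ratio, a common filter and proportional droops, and the component of its stable set that contains all small gains. For $v$ inverters, the closed-form region of Gorbunov, Peng, Bialek and Vorobev can be smaller than this component by a factor $2^{v-o(v)}$. We prove that every network has a certified region that loses at most $\gamma_1^v$, where $\gamma_1\approx1.71$ is an explicit constant. We then construct networks on which every certified region loses $\gamma_1^v$, up to a factor $O(\sqrt v)$. When the frequency and voltage gains both vary, and the comparison is with the set accepted by the Laplacian eigenvalue criterion, the loss per inverter can be reduced from $4$ to $\gamma_2\approx2.23$ and no further. The upper bounds rest on a new maximum-entropy inequality for the volume of a set defined by a largest eigenvalue.

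## I. Introduction

Droop-controlled inverters share load without communication, which makes them natural building blocks for grids without synchronous machines. Their small-signal stability, however, restricts the admissible gains and depends on the electromagnetic dynamics of the lines [1]. For uniform networks the restriction is expressed by the largest eigenvalue of a generalized Laplacian matrix [2]. This eigenvalue couples the gains of all inverters.

Gorbunov, Peng, Bialek and Vorobev [3] removed the coupling by assigning each inverter its own set of gains, so that any combination of choices passes the eigenvalue test. To enlarge the volume of the resulting *certified stability region*, they proposed to equalize the Laplacian eigenvalues, and they derived closed-form limits from Gershgorin's theorem. Later work gives parametric device-level conditions [4] and searches for multipliers that enlarge the certified set of a detailed inverter model [5], [6]. These are sufficient conditions, and in [5], [6] their conservativeness is assessed on test systems. We are not aware of a result that says how much volume the best such region must lose.

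The underlying geometric problem is to inscribe a box in a convex set. Finding the largest box is a convex program [7], [8], and boxes also serve as operating envelopes in distribution networks [9]. A down-closed convex set in the positive orthant of $\mathbb R^v$ has at most $v^v/v!\le e^v$ times the volume of its largest box [10], [11]. For microgrids, the Gershgorin rule of [3] immediately gives the better bound $2^v$. To go below it, one needs an accurate upper bound on the volume of the stability region itself.

For this we use the maximum-entropy viewpoint, which was applied to volumes of polytopes in [12] and of spectrahedra in [13]. The inequality needed here is of a different form, and we prove it by induction. As in Kahn's entropy bound for independent sets [14], complete bipartite graphs are the worst case, here asymptotically. The contributions are as follows:

1. In Section III we bound the volume of $\{M\succeq0\text{ diagonal}:\lambda_{\max}(MB)\le1\}$ by the value of a convex program, for every positive semidefinite $B$ with positive diagonal.
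2. In Section IV we find the exact worst-case loss per inverter of the best certified region, for the two sets of gains defined in Section II. The result is sharp for every value of the largest normalized Laplacian eigenvalue. We also find the worst-case loss of the rules of [3].
3. In Section V we deduce that covering half of either set can require exponentially many certified regions, and therefore a linear number of communicated bits.

## II. Modeling Approach

### A. The state-space model

Consider a connected network with $v\ge2$ inverters, a uniform ratio $\rho=R/X>0$ and a common filter constant $\tau>0$. The linearized unloaded model of [3] is

$$
\begin{gathered}
\dot\theta=\omega,\qquad \tau\dot\omega=-\omega-\omega_0MI_d,\qquad \tau\dot V=-V+NI_q,\\
\omega_0^{-1}\dot I_d=\mathcal BV-\rho I_d+I_q,\qquad
\omega_0^{-1}\dot I_q=\mathcal B\theta-I_d-\rho I_q .
\end{gathered}\tag{1}
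$$

Here $M=\operatorname{diag}(m_i)$ and $N=\operatorname{diag}(n_i)$ contain the frequency and voltage droop gains, and $\mathcal B$ is the Kron-reduced Laplacian with line weights $1/X$. We call (1) stable if all its eigenvalues have negative real parts, apart from the simple zero due to a common rotation.

Let $M=kN$ with $k>0$ fixed, and put $T=\tau\omega_0$. After the currents are multiplied by $M$, all blocks of (1) are diagonalized together with $C=M\mathcal B$. This is the two-bus decomposition of [2], [3]. With the Laplace variable $\sigma$ measured in units of $\omega_0$, each eigenvalue $\mu\ge0$ of $C$ contributes the roots of

$$
k\sigma(1+T\sigma)^2\big[(\sigma+\rho)^2+1\big]+\mu(1+T\sigma)(k+\sigma)+\mu^2 .\tag{2}
$$

We derived (2) directly from (1); the formula printed in the arXiv version of [3] places $\tau$ differently.

At $\mu=0$, four roots are stable and one is zero. The zero root moves to $-\mu/(1+\rho^2)+O(\mu^2)$, so (2) is Hurwitz for small $\mu>0$. For large $\mu$, its second Hurwitz determinant is negative. Let $\mu_{cr}$ be the smallest $\mu>0$ at which (2) is not Hurwitz. The convex set

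$$
\mathcal S_1=\{m\in(0,\infty)^v:\ \lambda_{\max}(M\mathcal B)<\mu_{cr}\}
$$

is then exactly the component of the stable set that contains all small gains. For the reference values $T=10$, $\rho=1.3$, $k=0.3$ of [3], it is the whole stable set and $\mu_{cr}\approx0.826$ (Appendix A).

When the two gains vary separately, [3] uses the criterion

$$
\mathcal S_2=\{(m,n)\in(0,\infty)^{2v}:\ \lambda_{\max}(M\mathcal B)<\mu_{cr,\min},\ \ k_1\le m_i/n_i\le k_2\},
$$

with $k_1=0.3$, $k_2=5$ and $\mu_{cr,\min}=0.826$. Our results hold for any positive threshold and any $0<k_1<k_2$. They concern the set $\mathcal S_2$ itself, and we make no claim about its relation to the stable set of a non-uniform system. The index $p\in\{1,2\}$ in $\mathcal S_p$ counts the free gains per inverter.

### B. Certified regions and their loss

A *certified region* is a nonempty product $\mathcal G=\mathbf G_1\times\dots\times\mathbf G_v\subseteq\mathcal S_p$, where $\mathbf G_i$ restricts the gains of inverter $i$ only. The sets $\mathbf G_i$ may have any shape and may depend on the entire network. The *loss* of $\mathcal G$ is $\operatorname{vol}\mathcal S_p/\operatorname{vol}\mathcal G$.

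Write $\bar\mu$ for the threshold in $\mathcal S_p$, and normalize:

$$
t_i=\frac{m_i\mathcal B_{ii}}{\bar\mu},\qquad
B_{ij}=\frac{\mathcal B_{ij}}{\sqrt{\mathcal B_{ii}\mathcal B_{jj}}},\qquad
K(B)=\{t\ge0:\ \lambda_{\max}(\operatorname{diag}(t)B)\le1\}.
$$

The last condition is the linear matrix inequality $B^{1/2}\operatorname{diag}(t)B^{1/2}\preceq I$. Hence $K(B)$ is convex, down-closed and contained in $[0,1]^v$.

Let $\bar t_i$ be the supremum of $t_i$ on $\mathbf G_i$. By continuity, $\bar t\in K(B)$. Conversely, every positive $\bar t\in K(B)$ gives a certified region $0<t_i<\bar t_i$, made of intervals for $p=1$ and of triangles for $p=2$. It therefore suffices to consider these regions. For $p=2$, integrating out $n_i$ produces a weight proportional to $m_i$. In both cases the loss is

$$
\mathcal L_p(\bar t)=\int_{K(B)}\prod_i t_i^{p-1}\,dt\ \Big/\ \prod_i\frac{\bar t_i^{\,p}}{p}.\tag{3}
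$$

Put $\Lambda=\lambda_{\max}(B)$, which is denoted by $\lambda_{\max}(C_r)$ in [3]. Gershgorin's theorem gives $\Lambda\le2$. Also $\Lambda>1$, because $B$ is singular and has trace $v$. The *closed-form rule* of [3, Sec. IV] is $\bar t_i=1/\Lambda$, and its simpler variant is $\bar t_i=1/2$.

## III. An Upper Bound on the Volume of the Stability Region

This section bounds the numerator of (3). We first introduce the function that represents a single inverter.

### A. The entropy of one inverter

For $\alpha>0$, set $Z_0(\alpha)=1$ and

$$
Z_p(\alpha)=\int_0^1x^{p-1}e^{-\alpha x/(1-x)}\,dx\quad(p=1,2).
$$

Let $y_p(\alpha)=-Z_p'(\alpha)/Z_p(\alpha)$, so that $y_0=0$. For $p=1,2$ define

$$
h_p(t)=\min_{\alpha>0}\Big[\frac{\alpha t}{1-t}+\log Z_p(\alpha)\Big]\quad(0<t<1),\qquad h_p(t)=-\log p\quad(t\ge1).\tag{4}
$$

Thus $h_p(t)$ is the largest entropy, relative to $x^{p-1}dx$, of a random gain $x$ whose odds $x/(1-x)$ have mean $t/(1-t)$. For a Euclidean vector $w$, put

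$$
F_p(w)=\max_{0<t\le1}\big[h_p(t)-t|w|^2\big],\qquad F_0=0 .
$$

**Lemma III.1.** *Let $p\in\{1,2\}$. For $0<t<1$, let $\alpha$ be the minimizer in (4), and set*

$$
y=\frac t{1-t},\quad s=h_p'(t),\quad g=p-st,\quad q=s+g,\quad \psi=\frac{t}{1+t/p}.
$$

*(a) We have $y=y_p(\alpha)$, $s=\alpha(1+y)^2$ and $0<g<p$. The function $h_p$ is concave and continuously differentiable on $(0,\infty)$, with $h_p(0^+)=-\infty$. Its derivative decreases strictly from $\infty$ to $0$ on $(0,1)$. The function $e^{h_p/p}$ is concave on $(0,1]$.*

*(b) We have $Z_{p-1}(\alpha)/Z_p(\alpha)=q$ and $y-y_{p-1}(\alpha)=(1+y-g)/q$.*

*(c) We have $g\ge\psi$, $\ 2g<1+y$ and $\big(1-\frac gp\big)\big(1+\frac{2y}{3p}\big)\le1$.*

*(d) If $|w|^2=s$, then $F_p(w)=\log Z_p(\alpha)-\alpha y^2$ and $\nabla F_p(w)=-2tw$. If also $|d|\le r|w|$ with $r<1$, then*

$$
F_p(w+d)\le F_p(w)-2t\langle w,d\rangle+\psi|d|^2\Big(1+\frac{2r}{3(1-r)}\Big).
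$$

The proof uses only one-variable calculus and is given in Appendix B.

### B. The volume inequality

The induction requires matrices that are not Laplacians, and different exponents at different nodes. For a positive semidefinite $B$ with positive diagonal and $\mathbf p\in\{1,2\}^v$, define

$$
\mathcal V_{\mathbf p}(B)=\int_{K(B)}\prod_jt_j^{p_j-1}\,dt,\qquad
\Phi_{\mathbf p}(B)=\max_{t\in K(B)}\prod_jB_{jj}^{-p_j}e^{h_{p_j}(B_{jj}t_j)} .
$$

An exponent $p_j=0$ means that row and column $j$ are deleted. Both quantities equal $1$ for the empty matrix.

**Theorem III.2.** *For all such $B$ and $\mathbf p$, we have $\mathcal V_{\mathbf p}(B)\le\Phi_{\mathbf p}(B)$.*

*Proof.* We use induction on $\sum_jp_j$. Suppose that the claim holds for smaller sums, but that $\mathcal V_{\mathbf p}(B)>\kappa\Phi_{\mathbf p}(B)$ for some $\kappa>1$. We compare the rates at which the two sides decrease when the origin of one gain is shifted.

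*Step 1: an extremal shift.* Write $B=U^TU$ with columns $u_j$, so that

$$
K(B)=\Big\{t\ge0:\ \sum_jt_ju_ju_j^T\preceq I\Big\}.
$$

For $z\ge0$ with $\lambda_{\max}(\operatorname{diag}(z)B)<1$, put $B^z=U^T(I-\sum_jz_ju_ju_j^T)^{-1}U$. Then $K(B^z)=\{t\ge0:t+z\in K(B)\}$ and $(B^z)^{z'}=B^{z+z'}$. In particular,

$$
\mathcal V_{\mathbf p}(B^z)=\int_{t\in K(B),\ t\ge z}\ \prod_j(t_j-z_j)^{p_j-1}dt.\tag{5}
$$

The right side is continuous on the compact set $K(B)$. It vanishes where $\lambda_{\max}(\operatorname{diag}(z)B)=1$, because no point of $K(B)$ exceeds such a $z$ in all coordinates. The function $\Phi_{\mathbf p}$ is lower semicontinuous, since it is also the supremum over strictly feasible $t$. The difference $\mathcal V_{\mathbf p}(B^z)-\kappa\Phi_{\mathbf p}(B^z)$ is positive at $z=0$, so it attains its maximum at an admissible $z$.

Replace $B$ by this $B^z$ and rescale it to unit diagonal. The rescaling multiplies $\mathcal V_{\mathbf p}$ and $\Phi_{\mathbf p}$ by the same factor. For every $i$ and small $\varepsilon>0$,

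$$
\begin{aligned}
\kappa\big[\Phi_{\mathbf p}(B)-\Phi_{\mathbf p}(B^{\varepsilon e_i})\big]
&\le\mathcal V_{\mathbf p}(B)-\mathcal V_{\mathbf p}(B^{\varepsilon e_i})\\
&\le\varepsilon\,\mathcal V_{\mathbf p-e_i}(B)\le\varepsilon\,\Phi_{\mathbf p-e_i}(B).
\end{aligned}\tag{6}
$$

The first inequality is maximality and the last is the induction hypothesis. The middle one follows from (5). If $p_i=1$, the shift removes a slab of thickness $\varepsilon$ whose sections lie within the section $t_i=0$. If $p_i=2$, it lowers the weight $t_i$ by at most $\varepsilon$.

*Step 2: duality.* Let $t$ attain $\Phi_{\mathbf p}(B)$. All $t_j$ are positive. Let $s_j,g_j,\psi_j$ be the quantities of Lemma III.1 at $(p_j,t_j)$, with $s_j=0$ and $g_j=p_j$ if $t_j=1$. Testing the constraint with the unit vector $u_i$ gives

$$
\sum_{j\ne i}t_jB_{ij}^2\le1-t_i .\tag{7}
$$

The objective $\sum_jh_{p_j}(t_j)$ is concave and the constraint is strictly feasible. The Karush–Kuhn–Tucker conditions [8] therefore give a multiplier $WW^T$ such that the vectors $w_j=W^Tu_j$ satisfy

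$$
|w_j|^2=s_j,\qquad W=\sum_jt_ju_jw_j^T,\qquad\text{and hence}\qquad \sum_{j\ne i}B_{ij}t_jw_j=(1-t_i)w_i .\tag{8}
$$

For any matrix $W'$ and any $t'\in K(B)$, we have $\sum_jt'_j|W'^Tu_j|^2\le\|W'\|_F^2$. Thus, for any exponents $\mathbf p'$,

$$
\log\Phi_{\mathbf p'}(B)\le\|W'\|_F^2+\sum_jF_{p'_j}(W'^Tu_j).\tag{9}
$$

By (8), equality holds when $\mathbf p'=\mathbf p$ and $W'=W$.

*Step 3: the effect of a shift.* The diagonal entries of $B^{\varepsilon e_i}$ are $\beta_j=1+\varepsilon B_{ij}^2/(1-\varepsilon)$. Every $t'\in K(B^{\varepsilon e_i})$ satisfies $\sum_jt'_js_j+\varepsilon s_i\le\|W\|_F^2$. Therefore

$$
\log\Phi_{\mathbf p}(B^{\varepsilon e_i})\le\|W\|_F^2-\varepsilon s_i+\sum_j\Big[F_{p_j}\big(w_j/\sqrt{\beta_j}\big)-p_j\log\beta_j\Big].
$$

The derivative of the $j$th bracket at $\beta_j=1$ is $t_js_j-p_j=-g_j$, also when $w_j=0$. So the right side equals $\log\Phi_{\mathbf p}(B)-\varepsilon Q_i+o(\varepsilon)$, where

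$$
Q_i=s_i+\sum_jB_{ij}^2g_j>0 .
$$

Letting $\varepsilon\to0$ in (6), we obtain

$$
\Phi_{\mathbf p-e_i}(B)\ge\kappa\,Q_i\,\Phi_{\mathbf p}(B)\qquad\text{for every }i.\tag{10}
$$

*Step 4: the effect of lowering an exponent.* Choose $i$ with the smallest $|w_i|$. We show that $\Phi_{\mathbf p-e_i}(B)\le Q_i\Phi_{\mathbf p}(B)$, which contradicts (10).

If $w_i=0$, then $t_i=1$, and (7) gives $B_{ij}=0$ for $j\ne i$. Node $i$ then contributes a separate factor to $\Phi$, equal to $1/2,1,1$ for exponents $2,1,0$. The ratio $\Phi_{\mathbf p-e_i}/\Phi_{\mathbf p}$ is $p_i=Q_i$, as required.

Otherwise all $t_j<1$. From now on, $p,t,y,\alpha,s,g,q$ without subscripts refer to node $i$. Put

$$
c=(1-t)w_i,\qquad y_-=y_{p-1}(\alpha),\qquad \xi=(y-y_-)c,\qquad \eta=g(1-t).
$$

Then $w_i=(1+y)c$ and $|c|^2=\alpha$, and Lemma III.1(c) gives $0<\eta<1/2$. By part (b) and the identity $tq=p-\eta$,

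$$
r:=\frac{|\xi|}{|w_i|}=\frac{1-\eta}{q}=t\,\frac{1-\eta}{p-\eta}\le\frac tp .\tag{11}
$$

In particular, $r/(1-r)\le y/p$. Since $|\xi|^2=sr^2\le r\,st/p=r(1-g/p)$, part (c) yields

$$
|\xi|^2\Big(1+\frac{2r}{3(1-r)}\Big)\le r .\tag{12}
$$

Apply (9) with $\mathbf p'=\mathbf p-e_i$ and $W'=W-u_i\xi^T$, for which $W'^Tu_j=w_j-B_{ij}\xi$. Relative to the case of equality, the right side of (9) changes in three ways.

- The squared norm changes by $-2\langle w_i,\xi\rangle+|\xi|^2$.
- The vector at node $i$ becomes $(1+y_-)c$. By parts (a), (b) and (d), its term changes by $\log q+\alpha(y^2-y_-^2)$. This includes $p=1$, where the new term is zero.
- For $j\ne i$, the choice of $i$ gives $|B_{ij}\xi|\le r|w_j|$. By part (d), (8) and (12), these terms together increase by at most $2\langle c,\xi\rangle+rS$, where $S=\sum_{j\ne i}B_{ij}^2\psi_j$.

The quadratic terms cancel, because $-2\langle w_i-c,\xi\rangle+|\xi|^2=\alpha(y_-^2-y^2)$. Hence

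$$
\Phi_{\mathbf p-e_i}(B)\le q\,e^{rS}\,\Phi_{\mathbf p}(B).
$$

Now $S\le1-t$ by (7), since $\psi_j\le t_j$. Also $g\ge\psi_i\ge t/2$. With (11), this gives

$$
r\Big(q+\frac S2\Big)\le1-g(1-t)+\frac{t(1-t)}2\le1 .
$$

The inequality $\log(1+x)\ge x/(1+x/2)$ for $x\ge0$ then implies $rS\le\log(1+S/q)$. Finally, $\psi_j\le g_j$ gives $qe^{rS}\le q+S\le Q_i$. ∎

## IV. Largest Stability Regions of Individual Inverters

We now compare the volume bound with certified regions. For $p\in\{1,2\}$ and $\Lambda\in(1,2]$, define

$$
\gamma_p(\Lambda)=p\,\Lambda^pe^{h_p(1/\Lambda)}
=\Lambda^p\min_{\alpha>0}\int_0^1p\,x^{p-1}\exp\Big[\alpha\Big(\frac1{\Lambda-1}-\frac x{1-x}\Big)\Big]dx,\tag{13}
$$

and write $\gamma_p=\gamma_p(2)$. The derivative of $h_p(t)-p\log t$ is $-g/t<0$, so $\gamma_p(\Lambda)$ increases strictly from its limit $1$ at $\Lambda=1$. Since $h_p(1/\Lambda)<h_p(1)$, we also have $\gamma_p(\Lambda)<\Lambda^p$.

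### A. A guarantee for every network

**Theorem IV.1.** *For $p\in\{1,2\}$ and every connected network, the set $\mathcal S_p$ contains a certified region with loss at most $\gamma_p(\Lambda)^v\le\gamma_p^v$.*

*Proof.* Let $t^*$ maximize $\sum_ih_p(t_i)$ on $K(B)$. Put $\zeta=h_p'(1/\Lambda)/(p\Lambda)$, which lies in $(0,1)$ by Lemma III.1(a). The point

$$
\bar t_i=\zeta\,t_i^*+\frac{1-\zeta}{\Lambda}
$$

is a convex combination of $t^*$ and the closed-form rule, so it belongs to $K(B)$. The concave function $e^{h_p/p}$ lies below its tangent at $1/\Lambda$. This reads

$$
e^{h_p(t_i^*)/p}\le\Lambda\,e^{h_p(1/\Lambda)/p}\,\bar t_i,\qquad\text{that is,}\qquad e^{h_p(t_i^*)}\le\gamma_p(\Lambda)\,\frac{\bar t_i^{\,p}}p .
$$

Multiplying over $i$ and applying Theorem III.2 to (3) proves the claim. ∎

### B. Networks on which no region does better

**Theorem IV.2.** *Fix $p\in\{1,2\}$ and $\Lambda\in(1,2]$. There is $c_0>0$ with the following property. For every sufficiently large even $v$, there is a connected network with $\lambda_{\max}(B)=\Lambda$ on which every certified region in $\mathcal S_p$ has loss at least*

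$$
c_0\,\gamma_p(\Lambda)^v/\sqrt v .
$$

*On this network the closed-form rule has maximum volume. For $\Lambda=2$, the network is a complete bipartite graph with identical lines.*

*Proof.* Split the inverters into two groups of size $\ell=v/2$. Join inverters in different groups by lines of weight $\Lambda/v$, and inverters in the same group by lines of weight $(1-\Lambda/2)/(\ell-1)$. All weighted degrees equal $1$, so $B=\mathcal B$.

Let $\chi$ equal $1$ on the first group and $-1$ on the second. Then $B\mathbf 1=0$ and $B\chi=\Lambda\chi$. All other eigenvalues equal

$$
\delta=1+\frac{1-\Lambda/2}{\ell-1}.
$$

For large $v$ we have $\delta<\Lambda$ and $\delta^v\le e^2$.

Testing $B^{1/2}\operatorname{diag}(t)B^{1/2}\preceq I$ with $\chi$ gives $\sum_it_i\le v/\Lambda$ on $K(B)$. By the inequality of arithmetic and geometric means, $\bar t_i=1/\Lambda$ is optimal. The denominator of (3) is therefore at most $(p\Lambda^p)^{-v}$.

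To bound the numerator, take $x\in(0,1)^v$ and set $t=x/\delta$, $Y_i=x_i/(1-x_i)$ and $y=1/(\Lambda-1)$. Suppose that $\sum_iY_i\le vy$. Since $(\Lambda-\delta)/\delta\le\Lambda-1$, the Cauchy–Schwarz inequality gives $\operatorname{diag}(\delta/Y_i)\succeq(\Lambda-\delta)\chi\chi^T/v$. Hence

$$
\operatorname{diag}(t)^{-1}=\delta I+\operatorname{diag}(\delta/Y_i)\succeq\delta I+\frac{\Lambda-\delta}{v}\chi\chi^T\succeq B,
$$

which means that $t\in K(B)$.

Let $\alpha$ be the minimizer in (4) at $1/\Lambda$. Draw the $x_i$ independently with density $x^{p-1}e^{-\alpha x/(1-x)}/Z_p(\alpha)$. The $Y_i$ then have mean $y$, positive variance and finite third moment. With $\Sigma=\sum_i(Y_i-y)$, a change of measure gives

$$
\int_{K(B)}\prod_it_i^{p-1}dt\ \ge\ \delta^{-pv}\,e^{vh_p(1/\Lambda)}\ \mathbb E\big[e^{\alpha\Sigma}\,\mathbf 1_{\Sigma\le0}\big].
$$

By the Berry–Esseen theorem, the distribution function of the standardized $\Sigma$ is uniformly within $O(v^{-1/2})$ of the normal one. For a sufficiently large constant $L$ and all large $v$, it follows that $\Pr(-L\le\Sigma\le0)\ge v^{-1/2}$. The expectation is then at least $e^{-\alpha L}v^{-1/2}$. Dividing by $(p\Lambda^p)^{-v}$ proves the claim with $c_0=e^{-2p-\alpha L}$. ∎

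Together, Theorems IV.1 and IV.2 give the main result:

$$
\boxed{\ \sup_{\text{networks}}\ \min_{\mathcal G\subseteq\mathcal S_p}\left(\frac{\operatorname{vol}\mathcal S_p}{\operatorname{vol}\mathcal G}\right)^{1/v}=\gamma_p,\qquad p=1,2.\ }\tag{14}
$$

The supremum is over connected networks of all sizes, and the minimum is over certified regions. Over networks with a given $\Lambda$, the supremum is $\gamma_p(\Lambda)$.

The example also explains the loss. The eigenvalue test tolerates a few large gains as long as the *average* of the odds $Y_i$ is bounded. A certified region must instead allow all inverters to use their limits at once.

### C. Worst case of the existing rules

Besides the closed-form rule, [3, Sec. IV] proposes *eigenvalue equalization*. This minimizes the difference between the largest and the smallest nonzero eigenvalue of $C$, with the largest fixed at the threshold.

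**Theorem IV.3.** *The closed-form rule has loss at most $\Lambda^{pv}\le2^{pv}$. On a star of $v\ge3$ inverters with identical lines, its loss is at least $2^{pv}/(ev)^p$, although a region with loss at most $(ev)^p$ exists. On the same star, the certified volume tends to zero along every minimizing sequence for eigenvalue equalization.*

*Proof.* The first bound follows from $K(B)\subseteq[0,1]^v$.

For the star, label the center $0$ and the leaves $1,\dots,\ell$, where $\ell=v-1$. Factoring $\mathcal B$ through the incidence matrix shows that the nonzero eigenvalues of $C/\bar\mu$ are those of

$$
H=\operatorname{diag}(t_1,\dots,t_\ell)+\frac{t_0}{\ell}\mathbf 1\mathbf 1^T .
$$

If all leaves have $t_i=1-t_0$, these eigenvalues are $1$ and $1-t_0$. The choice $t_0=1/2$ shows that $\Lambda=2$ and is the closed-form rule, with $\prod_it_i=2^{-v}$. The choice $t_0=1/v$ gives $\prod_it_i\ge1/(ev)$. Comparing this region with the closed-form region and with the unit cube proves both bounds for the star.

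Letting $t_0\to0$ shows that the infimum of the eigenvalue difference is zero. For arbitrary gains, that difference is at least $2H_{12}=2t_0/\ell$, as the test vectors $e_1\pm e_2$ show. So $t_0\to0$ along every minimizing sequence, while the other $t_i$ stay at most $1$. ∎

## V. Numerical Illustration

The constants (13) can be evaluated with the exponential integral $E_1$, since

$$
Z_1(\alpha)=1-\alpha e^\alpha E_1(\alpha),\qquad 2Z_2(\alpha)=(2+\alpha)Z_1(\alpha)-1 .
$$

For $\Lambda=2$ the minimizers are $\alpha\approx0.259$ for $p=1$ and $\alpha\approx0.72$ for $p=2$. Table I collects the results. The decimals are rounded values of these expressions, and no proof depends on them.

**Table I. Worst-case volume loss per inverter**

| Choice of region | $\mathcal S_1$ | $\mathcal S_2$ |
|---|---|---|
| Eigenvalue equalization [3] | unbounded | unbounded |
| Closed-form rule [3] | $2$ | $4$ |
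| Best certified region | $\gamma_1\approx1.71$ | $\gamma_2\approx2.23$ |

On a star of ten inverters, the limits $\bar t_0=0.1$ and $\bar t_i=0.9$ certify about $40$ times the volume of the closed-form rule for $p=1$, and about $1570$ times for $p=2$.

An unavoidable exponential loss also occurs on radial feeders. For a single line, $K(B)$ is the triangle $t_1+t_2\le1$, and the best loss is $2$ for $p=1$ and $8/3$ for $p=2$. Join $v/2$ such pairs into a path by lines whose weights tend to zero. For matrices with unit diagonal, $K(B)\subseteq(1+\|B-B'\|)K(B')$, so the best loss is continuous in $B$. On this path it therefore tends to $2^{v/2}$ and $(8/3)^{v/2}$, respectively.

### A. Computational Complexity

The best certified region is found by maximizing $\sum_i\log t_i$ subject to $B^{1/2}\operatorname{diag}(t)B^{1/2}\preceq I$. This is a standard convex program [8] with $v$ variables. The loss in (14) is thus caused by the product form alone, and more computation cannot remove it. Using a moderate number of regions does not remove it either.

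**Corollary V.1.** *On the complete bipartite networks of Theorem IV.2, covering half the volume of $\mathcal S_p$ requires at least $c_0\gamma_p^v/(2\sqrt v)$ certified regions.*

*Suppose also that the inverters, each knowing the network and its own gains, run a deterministic broadcast protocol whose transcript decides acceptance. If it accepts only points of $\mathcal S_p$, and at least half their volume, then it uses $v\log_2\gamma_p-\frac12\log_2v-O(1)$ bits or more in the worst case.*

*Proof.* The first statement follows by adding volumes. For the second, the gains that produce a given transcript form a product set [15]. Each accepting transcript therefore defines a certified region, and there are fewer than $2^{b+1}$ transcripts of length at most $b$. ∎

This amounts to about $0.77$ bits per inverter for $p=1$ and $1.16$ for $p=2$. The corollary also makes the curse of dimensionality estimated in [3] rigorous for one class of methods: those that test points of $\mathcal S_p$ and certify only the gains below each tested point.

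## VI. Conclusion

We have determined how far the volume of Laplacian-certified regions can be improved in the worst case. Optimizing the individual limits reduces the loss per inverter from $2$ to $\gamma_1\approx1.71$ for proportional droops, relative to the stability region $\mathcal S_1$ of the uniform unloaded model. For separate gains it reduces the loss from $4$ to $\gamma_2\approx2.23$, relative to the criterion set $\mathcal S_2$. Complete bipartite networks show that neither constant can be lowered. The exact constants for radial networks, and the comparison with the true stable set of a non-uniform microgrid, remain open.

## Appendix A. The Stable Set for the Reference Parameters

For $T=10$, $\rho=1.3$ and $k=0.3$, the polynomial (2) is

$$
30\sigma^5+84\sigma^4+96.6\sigma^3+(16.92+10\mu)\sigma^2+(0.807+4\mu)\sigma+\mu^2+0.3\mu .
$$

Its second and fourth Hurwitz determinants are $\Delta_2=7606.8-300\mu$ and

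$$
\Delta_4=\Delta_2\,(13.65444+46.77\mu-56.6\mu^2)-(67.788+327\mu-30\mu^2)^2 .
$$

Stability requires both to be positive. The quadratic multiplying $\Delta_2$ must then be positive, which forces $\mu<1.06$.

On $[0,1.06]$ the product is concave and the square is convex, so $\Delta_4$ is concave. It is positive at $0$ and negative at $1.06$, and hence has a single zero, at approximately $0.826$. For $\mu>0$ the constant coefficient is nonzero, so by Orlando's formula a root can reach the imaginary axis only when $\Delta_4=0$. This zero is therefore $\mu_{cr}$, and the polynomial is Hurwitz exactly for $0<\mu<\mu_{cr}$.

## Appendix B. Proof of Lemma III.1

*Moment identities.* Give $x\in(0,1)$ the density $x^{p-1}e^{-\alpha Y}/Z_p(\alpha)$, where $Y=x/(1-x)$. Then $y_p(\alpha)=\mathbb EY$ and $y_p'(\alpha)=-\operatorname{Var}Y<0$. As $\alpha\to0$, the mean diverges. As $\alpha\to\infty$, dominated convergence shows that the moments of $\alpha Y$ tend to those of a gamma law of shape $p$. In that limit both $\mathbb EY$ and $\alpha\operatorname{Var}Y$ tend to zero.

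The minimizer in (4) is therefore the unique solution of $y_p(\alpha)=y$. It depends smoothly on $y$, and $s=\alpha(1+y)^2$.

Integrating the derivatives of $x^pe^{-\alpha Y}$ and $x^{p-1}e^{-\alpha Y}$ over $(0,1)$ gives

$$
\alpha\,\mathbb E[Y(1+Y)]=p,\qquad \alpha\,\mathbb E[(1+Y)^2]=Z_{p-1}/Z_p .
$$

The first identity shows that

$$
g=p-\alpha y(1+y)=\alpha\operatorname{Var}Y\in(0,p),\qquad \frac{d\log\alpha}{dy}=-\frac1g .\tag{15}
$$

The second gives $Z_{p-1}/Z_p=s+g=p+\alpha(1+y)$. Its logarithmic derivative in $\alpha$ is $y-y_{p-1}=(1+y-g)/q$. This proves (b).

*Bounds on $g$.* Regard $g$ as a function of $y$. We have $g(0^+)=0$, and (15) gives

$$
g'=\mathcal F(y,g):=(p-g)\Big(\frac1g-\frac1y-\frac1{1+y}\Big).
$$

We use the following comparison principle. Let $b(0^+)=0$, and suppose that $0<b<p$ and $b'\le\mathcal F(y,b)$ on an interval $(0,y_1)$. Then $g\ge b$ on that interval. Indeed, wherever $D=\log\frac{p-g}{p-b}$ is positive, we have $D'\le1/b-1/g<0$. A positive value of $D$ would therefore contradict $D(0^+)=0$. In the same way, $b'\ge\mathcal F(y,b)$ implies $g\le b$.

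First take $b=y/(1+(1+1/p)y)$, which equals $\psi$. Then

$$
\mathcal F(y,b)=\frac{1+(p+1)y}{1+(1+1/p)y}\ge1\ge b',
$$

so $g\ge\psi$.

Next take $b=2py/(3p+2y)$. Then

$$
\mathcal F(y,b)-b'=\frac{3p^2}{(3p+2y)^2}\Big[\frac{3p}{2y}+\frac{2y}p-\frac{3p-2}{1+y}\Big].
$$

This is positive for $p\le2$, because $(1+y)\big(\frac{3p}{2y}+\frac{2y}p\big)\ge2\sqrt3+\frac{3p}2>3p-2$. Hence $g\ge2py/(3p+2y)$, which is the last inequality in (c).

Finally, let $a=2+1/p$ and $b=\frac y2\big(1+\frac1{1+ay}\big)$. Then $b'>1/2$. On the interval where $b<p$,

$$
\mathcal F(y,b)=\frac{p-b}{p\,(2+ay)(1+y)}\le\frac12 .
$$

Thus $g\le b$ on that interval, and trivially beyond it. This has three consequences:

$$
2g-y\le\frac y{1+ay},\qquad 1+y-2g\ge\frac{1+(a-1)y}{1+ay}\ge\frac gy,\qquad g'>0 .\tag{16}
$$

The middle one uses $g/y\le(1+ay/2)/(1+ay)$ and $a\ge2$. The last uses $\frac1g\ge\frac1y+\frac a{2+ay}>\frac1y+\frac1{1+y}$. This completes (c).

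*Concavity.* By (15) and (16),

$$
h_p''(t)=-\frac{s(1+y)(1+y-2g)}g\le-\frac st\le-\frac{s^2}p .
$$

Hence $h_p$ is strictly concave and $e^{h_p/p}$ is concave on $(0,1)$.

As $t\to1$, the last inequality in (c) gives $g\to p$. So $s=(p-g)/t\to0$, $\alpha y\to0$ and $h_p\to-\log p$. As $t\to0$, we have $s\to\infty$, $\alpha y\le p$ and $Z_p(\alpha)\to0$, so $h_p\to-\infty$. This completes (a).

*The function $F_p$.* If $|w|^2=s$, the maximum defining $F_p(w)$ is attained at $t$. Therefore $F_p(w)=h_p(t)-st=\log Z_p(\alpha)-\alpha y^2$ and $\nabla F_p(w)=-2tw$.

In directions orthogonal to $w$, the Hessian of $F_p$ has eigenvalue $-2t$. For the radial direction, use $|w|=\sqrt\alpha(1+y)$ and $t|w|=\sqrt\alpha\,y$. By (15) and (16), the radial eigenvalue is

$$
-2\,\frac{d(t|w|)}{d|w|}=2\,\frac{2g-y}{1+y-2g}\le\frac{2y}{1+(a-1)y}=2\psi .
$$

Hence $\nabla^2F_p\preceq2\psi I$ away from the origin.

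As $|w|$ increases, both $t$ and $g$ decrease. So $\psi$ decreases, while $|w|^2\psi=(p-g)/(1+t/p)$ increases. For $0\le x\le1$ we have $|w+xd|\ge(1-xr)|w|$, and the value of $\psi$ at $w+xd$ is consequently at most $(1-xr)^{-2}$ times its value at $w$. Taylor's formula now bounds the remainder in (d) by

$$
\psi|d|^2\int_0^1\frac{2(1-x)}{(1-xr)^2}\,dx=\psi|d|^2\sum_{j\ge0}\frac{2r^j}{j+2}\le\psi|d|^2\Big(1+\frac{2r}{3(1-r)}\Big).\qquad∎
$$
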